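# The Price of Forgetting in Online Nonconvex Min-max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Online nonconvex min-max algorithms are evaluated by local regret, which asks each prediction to be nearly stationary for the average of the last $w$ losses. The optimal regret over $T$ rounds has order $T/w^2$, but the algorithms that attain it store the whole window and replay it in every round. We determine what is possible when only $m<w$ losses can be stored. For nonconvex-strongly-concave losses with a fixed condition number and an adaptive environment, the dimension-free minimax local Nash equilibrium (NE)-regret is
$$\Theta\bigg(T\Big(\frac{(w-m)^2}{w^2(m+1)}\Big)^{2/3}\bigg)\qquad\text{for every }0\le m<w.$$
The lower bound applies to randomized learners that make exponentially many gradient queries and remember every answer. It holds already for online nconvex minimization. Its proof constructs an environment that infers from the predictions which losses are stored, and then steers the problem to a region where those losses are uninformative. We also remove strong concavity. For $m\le w/2$, the minimax regret measured by the Moreau envelope is then $\Theta(T(m+1)^{-2/5})$, and we give the sharp interpolation in the condition number.

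## 1 Introduction

An online learner makes decisions while its objective changes. For nonconvex objectives, Hazan et al. (2017) proposed to judge each decision by its gradient norm on a sliding average of $w$ losses. Huang et al. (2023) carried this idea to nonconvex-strongly-concave min-max problems. They defined the local NE-regret and showed that their algorithm TSODA attains the optimal order $T/w^2$.

These guarantees rely on **replay**: in each round, every loss in the window is evaluated again at new points. Sublinear regret needs a growing window, and hence a growing archive of past data. In practice a learner keeps a limited buffer and compensates with subsampling, gradient memories or surrogate models. This raises two questions.

First, *how much of the window must be stored?* A random sample of $m$ losses estimates the average gradient at a fixed point with squared error of order $1/m-1/w$. One might expect the same regret per round, or less if discarded losses are summarized well.

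Second, *can computation replace storage?* A stored loss can be queried any number of times. Lower bounds that count gradient queries say nothing about a learner that reuses a small buffer intensively.

### 1.1 Our contributions

- We determine the minimax local NE-regret for every buffer size (Theorems 1 and 2). For a fixed condition number, it behaves as follows.

| Stored losses $m$ | Minimax regret per round |
|---|---|
| $0$ | $\Theta(1)$ |
| $1\le m\le w/2$ | $\Theta(m^{-2/3})$ |
| $w-k$, with $1\le k\le w/2$ | $\Theta(k^{4/3}/w^2)$ |
| $w-1$ (the previously known case) | $\Theta(1/w^2)$ |

- Replay is therefore necessary for vanishing average regret, and the rate $T/w^2$ requires storing all but $O(1)$ losses of the window. Both conclusions also hold for oblivious environments (Corollary 1).
- We propose Scheduled-Replay Online gradient Descent Ascent (SRODA). For $m\le w/2$ it is optimal with only $O(m)$ gradient queries per window. Exponentially many further queries improve the regret by at most a constant factor.
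- For $m\le w/2$ we obtain matching bounds, up to absolute constants, for every degree of concavity, including merely concave losses (Theorem 3).

### 1.2 Related Work

**Online Nonconvex and Min-max Optimization.** The optimal algorithms of Hazan et al. (2017), Hallak et al. (2021) and Huang et al. (2023) access the entire window. Aydore et al. (2019) avoid replay by averaging gradients taken at past iterates, which changes the regret. Guan et al. (2024) study a single oracle call per round, Jia et al. (2026) treat window-averaged bilevel regret, and Hallak (2026) compares window regret with dynamic regret. We know of no earlier lower bound on local regret in terms of the number of stored losses.

**Offline Stochastic Optimization.** Our gradient estimator adapts STORM (Cutkosky & Orabona, 2019), and our use of co-coercivity follows SARAH (Nguyen et al., 2017). The exponent $2/3$ agrees with the $\epsilon^{-3}$ query complexity of Arjevani et al. (2023). Recent lower bounds cover individually smooth finite sums (Peng et al., 2026) and variance-reduced min-max methods (Song & Xu, 2026). Those results count queries, whereas ours allows free reuse of a stored loss.

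**Tracing and Memory.** Identifying a learner's samples and excluding them from later questions is the strategy of Hardt & Ullman (2014) and Steinke & Ullman (2015) in adaptive data analysis. Kaplan et al. (2021) transferred such bounds to streaming. Our tracing statistic is a score attack (Dwork et al., 2015; Cai et al., 2023), and Attias et al. (2024) use tracing in convex optimization. Placing independent data at exponentially many separated points recalls Feldman (2016). Chen et al. (2022) prove memory bounds for continual PAC learning. The new task here is to realize repeated tracing through bounded smooth losses, fast enough to finish before the data leave the window.

### 1.3 Notations

For $u=(x,y)$, subscripts $x,y$ denote the two parts of a vector, and $A_f=(\nabla_xf,-\nabla_yf)$. We abbreviate $A_{f_i}$ to $A_i$. The letters $c,C$ and the symbols $\lesssim$, $O(\cdot)$ stand for or hide absolute constants. Throughout, $k=w-m$.

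## 2 Problem Setup

In round $t\in[T]$ the learner predicts $(x_t,y_t)$ in $\mathcal U=\mathbb R^{d_x}\times\mathcal Y$ for the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y}f_t(x,y),$$
and only then gains access to $f_t$. The environment is *adaptive*: it may choose $f_t$ from the predictions of earlier rounds. It does not see the learner's coins, queries or buffer. It is *oblivious* if it also ignores the predictions.

**Assumption 1** (Smoothness). *$\nabla f_t$ is $1$-Lipschitz on $\mathcal U$, and $\nabla_yf_t(x,\cdot)$ is $1$-Lipschitz on $\mathbb R^{d_y}$.*

**Assumption 2** (Concavity). *$f_t(x,\cdot)$ is $\mu$-strongly concave on $\mathbb R^{d_y}$, where $\mu\in[0,1]$. We write $\kappa=1/\mu\in[1,\infty]$.*

**Assumption 3** (Boundedness). *$\mathcal Y$ is closed and convex, contains $0$, and has diameter at most $1$. On $\mathcal U$, $|f_t|\le1$ and $\|\nabla f_t\|\le1$.*

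For $\mu>0$ this is the bounded-gradient setting of Huang et al. (2023), with the constants normalized. We set $f_t=-\frac\mu2\|y\|^2$ for $t\le0$.

**Motivating Application.** Consider adversarial training on a drifting data stream. The model should fit the last $w$ batches, but storage or retention rules allow only $m$ of them to be kept. Future data may react to the deployed model, so the environment is adaptive.

## 3 How to Measure Performance and Memory?

### 3.1 Local Regret

Define
$$F_{t,w}=\frac1w\sum_{i=t-w+1}^tf_i,\qquad \Phi_{t,w}(x)=\max_{y\in\mathcal Y}F_{t,w}(x,y),\qquad \Psi_{t,w}(x)=\min_z\{\Phi_{t,w}(z)+\|z-x\|^2\}.$$

**Definition 1** (Local Regrets). *The local NE-regret (Huang et al., 2023) and the envelope regret are*
$$\mathfrak R^{NE}_w(T)=\sum_{t=1}^T\|\nabla\Phi_{t,w}(x_t)\|^2,\qquad \mathfrak R^{env}_w(T)=\sum_{t=1}^T\|\nabla\Psi_{t,w}(x_t)\|^2.$$

**Why a Second Regret?** When $\mu=0$, $\Phi_{t,w}$ need not be differentiable. It is still $1$-weakly convex, and the gradient of its Moreau envelope $\Psi_{t,w}$ is the usual offline measure of stationarity (Lin et al., 2020).

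### 3.2 Replay Buffer

**Definition 2** ($(m,Q)$-Learner). *The learner may be randomized and starts with $\mathcal B_0=\emptyset$. After predicting in round $t$, it makes at most $Q$ value and gradient queries to losses $f_i$ with $i\in\mathcal B_{t-1}\cup\{t\}$. It then selects a buffer $\mathcal B_t\subseteq\mathcal B_{t-1}\cup\{t\}$ with $|\mathcal B_t|\le m$. It remembers all answers and has unlimited computation.*

**Why Allow Unlimited Numerical Memory?** This makes the lower bound cover momentum, sketches, and any surrogate fitted to a loss before it is discarded. The limit $Q$ only prevents the learner from tabulating an entire loss. We allow it to be exponential in the dimension.

## 4 SRODA: Scheduled-Replay Online Gradient Descent Ascent

### 4.1 Proposed Algorithm

SRODA treats recent losses exactly and older losses by sampling. It draws its sample indices in advance, so it knows which losses it can discard.

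Block $j$ consists of rounds $(j-1)h+1,\dots,jh$. Fix $S\ge1$ and $S'\ge0$ with $S+S'=\lfloor w/h\rfloor$. Step $j$ takes place at the end of block $j$. At that step the last $S'$ blocks are *young*, and the $S$ blocks before them are *old*. Put
$$P^j=\frac1w\sum_{i\text{ young}}f_i,\qquad O^j=\frac1w\sum_{i\text{ old}}f_i,\qquad \delta=\frac hw,\qquad\sigma=S\delta.$$
Given $u^j=(x^j,y^j)$ and an estimate $v^j$ of $A_{O^j}(u^j)$, define the model
$$\hat F^j(u)=P^j(u)+\langle v^j_x,x-x^j\rangle-\langle v^j_y,y-y^j\rangle+\frac\Lambda2\|x-x^j\|^2-4\sigma\|y-y^j\|^2.$$
A *residual* of $F$ at $u$ is a vector $A_F(u)+n$, where $n$ is in the normal cone of $\mathcal U$ at $u$.

*Stop Condition 1.* The model $\hat F^j$ has a residual of norm at most $\delta$ at $u^{j+1}$, and $\hat F^j(u^{j+1})\le\max_{y\in\mathcal Y}\hat F^j(x^j,y)+\delta$.

---
**Algorithm 1** SRODA

**Input:** $h,S,S'$, momentum $\beta$, damping $\Lambda$. **Initialization:** $u^0=u^1=0$, $v^0=0$.

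For every step $j$, draw independent uniform indices: $i_j$ from its old rounds, $i_j^+$ from block $j-S'$, and $i_j^-$ from block $j-S'-S$. Then, for $j=1,2,\dots$:

1. Predict $u^j$ throughout block $j$. Keep a loss only if it is young at the next step or was drawn for a step not yet performed.
2. At the end of the block, set
$$v^j=(1-\beta)\Big[v^{j-1}+\big(\delta A_{i_j^+}-\delta A_{i_j^-}-\sigma A_{i_j}\big)(u^{j-1})\Big]+\sigma A_{i_j}(u^j).$$
3. Find $u^{j+1}$ satisfying Stop Condition 1.
---

**Discussion of the Cost.** During block $j$, a stored loss that is not young must have been drawn for one of the steps $j,\dots,j+S$. The buffer therefore holds at most $S'h+3(S+1)$ losses.

If $S'=0$, line 3 is one projected descent ascent step, and each block costs four gradient queries. In general, $\max_y\hat F^j$ is smooth and bounded below. Gradient descent on it from $x^j$, with an inner ascent loop as in Nouiehed et al. (2019), meets Stop Condition 1 after $\mathrm{poly}(w,\kappa)$ queries.

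### 4.2 Theoretical Guarantees

For $0\le m<w$ let
$$\mathsf r(m,w)=\Big(\frac{(w-m)^2}{w^2(m+1)}\Big)^{2/3}.$$

**Theorem 1** (Upper Bound). *Let $\mu>0$, $0\le m<w$ and $T\ge w$. Under Assumptions 1–3, in every dimension, some $(m,\mathrm{poly}(w,\kappa))$-learner satisfies*
$$\mathbb E\,\mathfrak R_w^{NE}(T)\le C\kappa^5\,\mathsf r(m,w)\,T$$
*against every adaptive environment.*

The learner is SRODA, except when $\min\{m,k\}=O(\kappa^{7/2})$, where keeping the latest $m$ losses suffices.

**Theorem 2** (Lower Bound). *Let $\mu\in[0,1]$, $0\le m<w$, $Q\ge1$ and $T\ge2w$. There is an adaptive environment in dimension $O(w^5+\log Q)$, satisfying Assumptions 1–3 with $\mathcal Y=\{0\}$, against which every $(m,Q)$-learner has*
$$\mathbb E\,\mathfrak R_w^{NE}(T)\ge c\,\mathsf r(m,w)\,T.$$
*The same bound holds for $\mathfrak R_w^{env}$.*

Since $\mathcal Y$ is a singleton, the two theorems also settle the question for the local regret of Hazan et al. (2017) in unconstrained minimization.

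**Corollary 1** (Oblivious Environments and Deterministic Learners). *In the setting of Theorem 2:*

1. *Some oblivious environment forces every $(m,Q)$-learner to have expected regret at least $cTk/(w(m+1))$.*
2. *Every deterministic $(m,Q)$-learner has regret at least $cTk^2/w^2$ in some environment. For fixed $\kappa$, keeping the latest $m$ losses attains this order.*

**The Role of Randomization.** With half the window stored, a deterministic learner suffers regret $\Omega(T)$. SRODA achieves $O(Tw^{-2/3})$ with the same buffer.

## 5 SRODA without Strong Concavity

### 5.1 Proposed Algorithm

For $m\le w/2$ we run Algorithm 1 with $S'=0$ and $h=\lceil6w/m\rceil$. If $\kappa$ exceeds a threshold $\kappa'$ of order $m^{2/5}$, we apply it to the regularized losses $\frac12(f_t-\|y\|^2/\kappa')$.

### 5.2 Theoretical Guarantees

**Theorem 3** (Minimax Envelope Regret). *Let $\mu\in[0,1]$, $0\le m\le w/2$, $Q\ge4$ and $T\ge2w$. Over $(m,Q)$-learners, and over all dimensions and adaptive environments satisfying Assumptions 1–3, the minimax value of $\mathbb E\,\mathfrak R^{env}_w(T)$ is, up to absolute constants,*
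$$T\min\Big\{\Big(\frac{\kappa}{m+1}\Big)^{2/3},\ (m+1)^{-2/5}\Big\}.$$

For long windows and small $\epsilon$, average envelope regret $\epsilon^2$ thus requires $\Theta(\min\{\kappa\epsilon^{-3},\epsilon^{-5}\})$ stored losses.

## 6 Proof Overview

This section gives intuition for $m\le w/2$. The appendices contain the complete proofs.

### 6.1 Key Ideas in the Proof of Theorem 1

A stored loss does not affect any prediction through a scheduled draw until that draw is used. Each draw is therefore a fresh sample, even against an adaptive environment. The estimation error is controlled by the movement of the iterates. Comparing consecutive optimality conditions bounds the dual movement by the primal movement. The primal movement is in turn bounded by the change of the objective, which is $O(1/w)$ per round.

### 6.2 Key Ideas in the Proof of Theorem 2

For each large subset $U$ of the window, the environment hides a *site*: a region where exactly the losses in $U$ carry noisy copies of a secret vector. The learner cannot find a site before it is opened, so losses discarded earlier tell it nothing about that site.

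In $O(\epsilon w)$ rounds, the environment can move all $\epsilon$-stationary points into a site of its choice. A good prediction must then estimate the secret, which exposes $\Omega(\epsilon^{-2})$ stored losses. The environment deletes these from $U$ and opens the corresponding site. It can repeat this $\Omega(1/\epsilon)$ times before the data expire, so the learner needs $m=\Omega(\epsilon^{-3})$.

**Significance of Techniques.** Each good prediction raises $1/|U|$ by a fixed amount. This one potential gives the sharp rate for every $m$. The losses are periodic, so they are bounded on the whole space, and the learner cannot escape to a maximum, a saddle or a distant flat region.

## 7 Conclusions

We determined the trade-off between replay memory and local regret against adaptive environments, and extended it to merely concave losses for $m\le w/2$. Three questions remain open. For oblivious environments, our bounds leave a gap between $1/m$ and $m^{-2/3}$ when $m\le w/2$. The power of $\kappa$ in Theorem 1 is not optimized. Finally, Theorem 3 does not cover $m>w/2$.

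# Appendices

## A Missing Proofs of Section 4

### A.1 Technical Lemmas

**Lemma A.1.** *Let $f$ satisfy Assumptions 1–2. For $u,u'\in\mathcal U$, put $D=u'-u$ and $\Delta=A_f(u')-A_f(u)$. Then*
$$\langle\Delta,D\rangle\ge-\tfrac32\|D_x\|^2+\tfrac\mu2\|D_y\|^2+\tfrac14\|\Delta_y\|^2.$$

*Proof.* Smoothness in $x$, strong concavity, and the standard inequality for smooth concave functions give
$$\begin{aligned}
\langle\nabla_xf(u'),D_x\rangle&\ge f(u')-f(x,y')-\tfrac12\|D_x\|^2,\\
-\langle\nabla_xf(u),D_x\rangle&\ge f(u)-f(x',y)-\tfrac12\|D_x\|^2,\\
-\langle\nabla_yf(u'),D_y\rangle&\ge f(x',y)-f(u')+\tfrac\mu2\|D_y\|^2,\\
\langle\nabla_yf(u),D_y\rangle&\ge f(x,y')-f(u)+\tfrac12\|\nabla_yf(x,y')-\nabla_yf(u)\|^2.
\end{aligned}$$
Add these and use $\|\Delta_y\|^2\le2\|\nabla_yf(x,y')-\nabla_yf(u)\|^2+2\|D_x\|^2$. ∎

**Lemma A.2.** *Let $r$ be a residual of $F=F_{t,w}$ at $u=(x,y)$, and drop the subscripts of $\Phi,\Psi$. Then*
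$$\|\nabla\Psi(x)\|^2\le16\big(\|r_x\|^2+\Phi(x)-F(u)\big).$$
*If $\mu>0$, then also $\Phi(x)-F(u)\le\frac\kappa2\|r_y\|^2$ and $\|\nabla\Phi(x)\|\le\|r_x\|+\kappa\|r_y\|$.*

*Proof.* Let $z$ attain $\Psi(x)$ and put $s=\|z-x\|=\frac12\|\nabla\Psi(x)\|$. Then
$$\Phi(x)-s^2\ge\Phi(z)\ge F(z,y)\ge F(u)-\|r_x\|s-\tfrac12s^2,$$
and $\|r_x\|s\le\|r_x\|^2+s^2/4$ gives the first claim.

For $y'\in\mathcal Y$ we have $F(x,y')\le F(u)-\langle r_y,y'-y\rangle-\frac\mu2\|y'-y\|^2$, which gives the second. Strong monotonicity shows that the maximizer $y^*$ satisfies $\|y-y^*\|\le\kappa\|r_y\|$. The third claim follows from Danskin's formula $\nabla\Phi(x)=\nabla_xF(x,y^*)$. ∎

### A.2 Local Regret: Proof of Theorem 1

**Proposition A.3.** *There is an absolute constant $K_0$ with the following property. Let $\mu>0$, $\theta=\min\{\kappa,1/\sigma\}$ and $S\ge K_0^3\kappa^{5/2}\theta$. Run SRODA with $\beta=(\kappa\theta S^2)^{-1/3}$ and $\Lambda=K_0\sigma\sqrt{\kappa\theta/\beta}$. For $T\ge w$, the predictions have residuals $r_t$ for $F_{t,w}$ such that*
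$$\frac1T\sum_{t=1}^T\mathbb E\big[\|r_{t,x}\|^2+\kappa\|r_{t,y}\|^2\big]\lesssim\sigma^2\Big(\frac{\kappa\theta}S\Big)^{2/3}.$$

*Proof.* Put $\Lambda_0=\Lambda/K_0$ and $H=\mathrm{diag}(\Lambda I,8\sigma I)$. The parameters satisfy
$$\kappa\sqrt\beta\le1/K_0,\qquad\delta\le\beta\sigma/\sqrt\kappa,\qquad\Lambda_0\ge\sigma\kappa,\qquad\delta=\Lambda_0\beta^2.\tag{1}$$
Define
$$D^j=u^{j+1}-u^j,\qquad e^j=v^j-A_{O^j}(u^j),\qquad\Delta^j=A_{i_j}(u^j)-A_{i_j}(u^{j-1}).$$
Note that $D^0=e^0=0$. Let $J=\lceil T/h\rceil$, repeating the last loss if needed. A bar denotes $\frac1J\sum_{j=1}^J\mathbb E$. Set
$$X=\overline{\|D_x\|^2},\qquad Y=\mu\overline{\|D_y\|^2},\qquad V=\overline{\|\Delta_y\|^2},\qquad Z=X+Y+\sigma V+\beta^2.$$
These are finite, because $v^j$ and $D^j$ are bounded. We have $\overline{\|\Delta\|^2}\le\overline{\|D\|^2}\le\kappa Z$, and hence $V\le\theta Z$. Until $K_0$ is fixed in Step 3, hidden constants do not depend on it.

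*Step 1: estimation error.* Let $\mathbb E_j$ condition on the losses through block $j$ and on the indices of earlier steps. The predictions through block $j$ do not depend on the indices of step $j$, so these indices are still uniform. Thus $\mathbb E_je^j=(1-\beta)e^{j-1}$.

Moreover, $v^j-(1-\beta)v^{j-1}$ equals $\sigma\Delta^j$ plus a vector of norm at most $3\beta\sigma$. Therefore
$$\mathbb E_j\|e^j_x\|^2\le(1-\beta)\|e_x^{j-1}\|^2+2\sigma^2\mathbb E_j\|\Delta^j_x\|^2+18\beta^2\sigma^2,$$
and likewise for $y$. Summing gives
$$\overline{\|e\|^2}\lesssim\sigma^2\kappa Z/\beta,\qquad\overline{\|e_x\|^2}+\kappa\overline{\|e_y\|^2}\lesssim\Lambda_0^2Z.\tag{2}$$
The vector $\zeta^j=v^j-v^{j-1}-\sigma\Delta^j$ satisfies $\|\zeta^j\|\le\beta\|e^{j-1}\|+4\beta\sigma$. Its conditional mean is $-\beta e^{j-1}+(A_{O^j}-A_{O^{j-1}})(u^{j-1})$. Hence
$$\overline{\|\zeta\|^2}+\delta^2\lesssim\sigma^2(\beta\kappa Z+\beta^2),\qquad\|\mathbb E_j\zeta^j\|\le\beta\|e^{j-1}\|+2\delta.\tag{3}$$

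*Step 2: dual movement.* Let $n^j$ be the normal vector at $u^{j+1}$ in Stop Condition 1, with $n^0=0$. Write $O(\delta)$ for a vector of norm $\lesssim\delta$. The condition at step $j-1$ and the bound $\|A_{P^j}-A_{P^{j-1}}\|\le2\delta$ give
$$A_{\hat F^j}(u^j)+n^{j-1}=-HD^{j-1}+\sigma\Delta^j+\zeta^j+O(\delta).\tag{4}$$
Subtract this from the condition at step $j$. With $\Pi^j=A_{P^j}(u^{j+1})-A_{P^j}(u^j)$ and some $\tilde\zeta^j=\zeta^j+O(\delta)$,
$$\Pi^j+n^j-n^{j-1}+H(D^j-D^{j-1})+\sigma\Delta^j+\tilde\zeta^j=0.$$
Take the inner product with $D^j$ and use $\langle n^j-n^{j-1},D^j\rangle\ge0$. In the last two terms, split $D^j=D^{j-1}+(D^j-D^{j-1})$ and apply Young's inequality. This yields
$$\langle\Pi^j,D^j\rangle+\sigma\langle\Delta^j,D^{j-1}\rangle+\tfrac12\|D^j\|_H^2-\tfrac12\|D^{j-1}\|_H^2\le\sigma^2\|\Delta^j\|^2_{H^{-1}}+\|\tilde\zeta^j\|^2_{H^{-1}}-\langle\tilde\zeta^j,D^{j-1}\rangle.$$

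Now average over $j$. The young and old losses have total weight in $[\frac12,1]$. By Lemma A.1, the left side is at least $-3X+\frac14Y+\frac\sigma4V$. Here the leftover term $\frac12\|D^J\|_H^2$ supplies the missing summand $\frac{\sigma\mu}2\|D_y^J\|^2$.

By (1)–(3), the three terms on the right are at most
$$\tfrac\sigma8V+Z/K_0,\qquad C(\beta\kappa Z+\beta^2),\qquad C(\kappa\sqrt\beta\,Z+\beta\sqrt Z),$$
respectively. For the last one we used that $D^{j-1}$ is fixed under $\mathbb E_j$. It follows that $Z\lesssim X+\beta^2+\beta\sqrt Z+Z/K_0$. For large $K_0$,
$$Z\lesssim X+\beta^2.\tag{5}$$

*Step 3: primal movement.* The model is $8\sigma$-strongly concave in $y$. So $\max_y\hat F^j(x^j,y)-\hat F^j(u^j)$ is at most $1/(16\sigma)$ times the squared norm of the $y$-part of (4). Its average is $\lesssim\sigma\kappa Z$.

Let $F^j=P^j+O^j$. Since $O^j$ is $\sigma$-smooth,
$$F^j(u^{j+1})-F^j(u^j)\le\hat F^j(u^{j+1})-\hat F^j(u^j)-\tfrac\Lambda2\|D^j_x\|^2+5\sigma\|D^j\|^2+\|e^j_x\|\|D^j_x\|+\|e^j_y\|\|D^j_y\|.$$
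The average of the left side is at least $-4\delta$, because $|F^j|\le1$, $|F^{j+1}-F^j|\le2\delta$ and $J\ge1/\delta$. Stop Condition 1, Cauchy–Schwarz, (2) and (5) give
$$K_0\Lambda_0X\lesssim\delta+\sigma\kappa Z+\Lambda_0Z\lesssim\Lambda_0(X+\beta^2).$$
Fix $K_0$ large. Then $X\lesssim\beta^2$, and so $Z\lesssim\beta^2$.

*Step 4: residuals.* For $t$ in block $j+1$, the sums $F_{t,w}$ and $F^j$ differ in at most $2h$ losses. Therefore
$$r_t:=A_{F_{t,w}}(u^{j+1})+n^j=A_{O^j}(u^{j+1})-A_{O^j}(u^j)-e^j-HD^j+O(\delta).$$
By (1) and (2), the average of $\mathbb E[\|r_{t,x}\|^2+\kappa\|r_{t,y}\|^2]$ is $\lesssim\Lambda_0^2Z\lesssim\Lambda_0^2\beta^2=\sigma^2(\kappa\theta/S)^{2/3}$. ∎

*Proof of Theorem 1.* Let $s=\min\{m+1,k\}$. Then $\mathsf r(m,w)$ has order $(k/w)^2s^{-2/3}$.

Suppose first that $s\le C\kappa^{7/2}$. Keep the latest $m$ losses and predict a point with residual at most $1/w$ for $\frac1w\sum_{i=t-m}^{t-1}f_i$. Its residual for $F_{t,w}$ is at most $2k/w$. By Lemma A.2, the regret per round is $\lesssim\kappa^2k^2/w^2\lesssim\kappa^5\mathsf r(m,w)$.

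Otherwise run SRODA with these parameters:

- If $m\le3w/4$, take $h=\lceil6w/m\rceil$ and $S'=0$.
- If $m>3w/4$, take $h=6$ and $S=\lceil k/2\rceil$.

In both cases $S'\ge0$, $S'h+3(S+1)\le m$, $S\gtrsim s$ and $\sigma\lesssim k/w$. For large $C$, Proposition A.3 applies. By Lemma A.2, the expected regret per round is $\lesssim\kappa\sigma^2(\kappa^2/S)^{2/3}\lesssim\kappa^5\mathsf r(m,w)$. ∎

### A.3 The Hard Environment

Let $K_1$ be a large absolute constant. The construction has a real parameter $\nu\ge1$ and an integer parameter $L$ with
$$K_1\nu^{3/2}\le L\le\frac{k}{K_1\sqrt\nu}.\tag{6}$$
Set
$$E=L/\sqrt\nu,\qquad\lambda=L/w,\qquad q=\lfloor k/2\rfloor,\qquad n=w-q,\qquad d=\lceil C(w^5+\log Q)\rceil.$$
Equip $\mathbb R^d$ with the inner product $\langle p,p'\rangle=\frac1d\sum_lp_lp'_l$. This only rescales coordinates, and all norms and gradients below refer to it. Products and scalar functions of vectors act coordinatewise. Write $x=(a,b)\in\mathbb R^d\times\mathbb R^d$ and $\vartheta=\sqrt\nu\,b$, and let $\mathcal Y=[-2,2]^d$.

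**Addresses.** By the Gilbert–Varshamov bound, there is a code in $\{0,\pi/2\}^d$ with at least $e^{d/8}$ words, any two of which differ in at least $d/4$ places. The *cell* of a word $z$ is $\{a:\|\sin(a-z)\|\le1/3\}$. Cells are disjoint, since $\|\sin(a-z)\|^2+\|\sin(a-z')\|^2\ge1/4$ for $z\ne z'$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ below $1/16$ and to $0$ above $1/10$. Put
$$\chi_z(a)=\chi(\|\sin(a-z)\|^2),\qquad\psi_z(a)=\langle\mathbf 1,\cos(a-z)\rangle.$$

**Sites.** Divide time into epochs of $2w$ rounds, each with fresh randomness, and number the rounds of an epoch $1,\dots,2w$. For $r=1,\dots,\lfloor w/q\rfloor$, *test* $r$ consists of the $q$ rounds after $t_r=w+(r-1)q$. The set $I_r=\{t_r-n+1,\dots,t_r\}$ stays in the window throughout this test.

A *site* is a pair $\alpha=(r,U)$ with $U\subseteq I_r$ and $|U|\ge n-m$. There are at most $w2^w$ sites. Assign them disjoint subcodes of size at least $e^{d/8}/(w2^{w+1})$. For each site, independently draw:

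- an address $z_\alpha$, uniform in its subcode;
- vectors $\eta_i$ for $i\in U\cup\{0\}$, with independent coordinates of density proportional to $(1-s^2)^4$ on $[-1,1]$.

With $\rho=E/|U|\le1$, define
$$\xi_{\alpha,i}=\rho\eta_0+\eta_i\ \ (i\in U),\qquad\Xi_\alpha=\sum_{i\in U}\xi_{\alpha,i},\qquad\varphi_i=\frac{8\eta_i}{1-\eta_i^2},\qquad\omega=\varphi_0-\rho\sum_{i\in U}\varphi_i.$$
In each coordinate, $\varphi_i$ is minus the logarithmic derivative of the density. Direct integration gives $\mathbb E\varphi_i=0$, $\mathbb E\eta_i\varphi_i=1$, $\mathbb E\varphi_i^2=12$ and $\mathbb E\varphi_i^4<\infty$.

**Losses.** In round $t$, the environment plays
$$f_t=-\frac1{2\nu}\|y-\sin\vartheta\|^2+\frac1\nu\langle\mathbf 1,\cos\vartheta\rangle+\sum_{\alpha=(r,U):\,t\in U}\chi_{z_\alpha}(a)\langle y,\xi_{\alpha,t}\rangle+\gamma_t(a).\tag{7}$$
To *open* a site $\alpha$, it spends $L$ rounds with $\gamma_t=\psi_{z_\alpha}-\psi_{z_{\alpha'}}$. Here $\alpha'$ is the previous site opened in the epoch, and the second term is omitted if there is none. In all other rounds $\gamma_t=0$.

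**Strategy.** Test $r$ begins by opening $(r,I_r)$. After a site $\alpha=(r,U)$ has been opened, the next rounds of the test are *trials* of that site. In a trial, the environment decodes the prediction as
$$p_t=\frac w\nu\,\mathrm{clip}(\tan\vartheta_t),$$
where $\mathrm{clip}$ projects onto $[-1,1]$ and takes the value $1$ at poles. The trial *succeeds* if $\|p_t-\Xi_\alpha\|\le E/50$. A success ends the trials of this site, and the environment next opens $(r,U')$, where
$$U'=\{i\in U:\langle p_t,\varphi_i\rangle\le1/4\}.$$
If this is not a new site, or fewer than $L$ rounds of the test remain, it waits for the next test.

**Two Versions.** We call (7) the *coupled* version. The *plain* version has $\nu=1$ and substitutes $y=\sin b$, so its losses depend only on $x$.

The coordinates of $y$ and $\xi_{\alpha,t}$ lie in $[-2,2]$, and cells are disjoint. Hence the values, gradients and Hessians of both versions are bounded by an absolute constant. The coupled losses have Hessian $-I/\nu$ in $y$.

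For a suitable absolute $C_0$, the coupled losses $f_t(x,4y)/C_0$ therefore satisfy Assumptions 1–3 with $\mu=1/(C_0\nu)$. The plain losses $f_t(x)/C_0-\frac\mu2y^2$ satisfy them for every $\mu$, with $\mathcal Y=\{0\}$. This normalization only divides $\Phi_{t,w}$ by $C_0$, so we analyze (7).

### A.4 Supporting Lemmas

For a site $\alpha=(r,U)$, let $\Xi_\alpha^t=\sum_{i\in U\cap(t-w,t]}\xi_{\alpha,i}$.

**Lemma A.4.** *Given the earlier epochs, the following hold together with probability at least $1/2$.*

1. *For all sites and all $t\in(w,2w]$, $\|\Xi^t_\alpha\|^2\le\|(\Xi^t_\alpha)^2\|\le2(E^2+w)$.*
2. *At each opened site, the Gram matrix of $(\varphi_i)_{i\in U\cup\{0\}}$ has norm at most $16$. Also $\langle\Xi_\alpha,\varphi_i\rangle\ge3/4$ for $i\in U$, and $|\langle\Xi_\alpha,\omega\rangle|\le E/100$.*
3. *In each trial of a site $(r,U)$, $|\langle p_t,\omega\rangle|\le E/100$, and $\langle p_t,\varphi_i\rangle\le1/4$ for all $i\in U\setminus\mathcal B_{t_r}$.*

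*Proof.* A coordinate of $\Xi_\alpha^t$ is a sum of independent symmetric variables, one bounded by $E$ and at most $w$ bounded by $1$. Its magnitude is at most $2w$ and its fourth moment is at most $3(E^2+w)^2$. By Jensen's and Hoeffding's inequalities, item 1 fails with probability at most $w^22^we^{-d/(128w^4)}$.

For the other items, fix the learner's coins. Consider the *censored* game, in which a site's terms are omitted from all query answers until its opening begins. In this game, unopened sites retain their prior law given the history. Each query lies in at most one cell. So the probability that some query hits the cell of an unopened site is at most $2wQ\cdot w2^{w+1}e^{-d/8}$. Unless this happens, the real and censored games have the same history. It remains to analyze the censored game.

Condition on the history before the opening of $\alpha=(r,U)$, including all data of previously opened sites. This fixes $\mathcal B_{t_r}$, while the vectors $\eta_i$ of $\alpha$ remain fresh. The Gram matrix has mean $12I$, the products $\langle\Xi_\alpha,\varphi_i\rangle$ have mean $1$ for $i\in U$, and $\langle\Xi_\alpha,\omega\rangle$ has mean $E-\rho|U|=0$. Apply Chebyshev's inequality, with tolerance $1/w$ for each Gram entry. Item 2 fails at this site with probability $O(w^4/d)$.

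For item 3, continue the test as though no trial of $\alpha$ succeeded. The resulting predictions agree with those of the censored game up to and including the first success. A discarded loss never returns, and losses arriving after $t_r$ contain no data of $\alpha$. So these predictions are functions only of $z_\alpha$ and $(\xi_{\alpha,i})_{i\in U\cap\mathcal B_{t_r}}$. In particular, they are independent of $\varphi_i$ for $i\in U\setminus\mathcal B_{t_r}$.

Now condition on all of $(\xi_{\alpha,i})_{i\in U}$. Different coordinates remain independent. If $\pi$ denotes the prior density, a coordinate of $\eta_0$ has conditional density proportional to
$$s\longmapsto\pi(s)\prod_{i\in U}\pi(\xi_{\alpha,i}-\rho s).$$
This function is $C^1$ with compact support, and its logarithmic derivative at $\eta_0$ is $-\omega$. Hence each coordinate of $\omega$ has conditional mean zero.

The coordinates of $p_t$ are bounded by $w$. It follows that $\mathbb E\langle p_t,\omega\rangle^2=O(w^3/d)$, and that $\mathbb E\langle p_t,\varphi_i\rangle^2=O(w^2/d)$ for $i\in U\setminus\mathcal B_{t_r}$. Since $E\ge1$, a union bound over $t$ and $i$ shows that item 3 fails at this site with probability $O(w^4/d)$.

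At most $w$ sites are opened in an epoch. By the choice of $d$, the total failure probability is at most $1/2$. ∎

The next two lemmas assume the event of Lemma A.4.

**Lemma A.5** (Stationarity Forces Success). *If $\|\nabla\Phi_{t,w}(x_t)\|\le\lambda/200$ in a trial, the trial succeeds. Moreover, in every trial $\nabla\Phi_{t,w}$ is $O(1)$-Lipschitz.*

*Proof.* Let $\alpha$ be the site on trial. The terms $\gamma_i$ in the window sum to $L\psi_{z_\alpha}$. Put
$$G(a)=\frac1w\sum_{\alpha'}\chi_{z_{\alpha'}}(a)\,\Xi^t_{\alpha'},\qquad g=\nu G(a),\qquad\Gamma^2=2\lambda^2+\frac{2\nu}w.$$
By (6), $\Gamma^2\le4\lambda/K_1$. By item 1, $\|G\|\le\Gamma/\sqrt\nu$ and $\|\nabla G\|\lesssim\Gamma/\sqrt\nu$.

In the coupled version, the maximizer $y^*$ is the projection of $\sin\vartheta+g$ onto $[-2,2]^d$. Set $\tilde g=y^*-\sin\vartheta$. In the plain version, set $y^*=\sin\vartheta$ and $\tilde g=g$. In both, each coordinate of $\tilde g$ lies between those of $g$ and $\mathrm{clip}(g)$, and
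$$\nabla_a\Phi_{t,w}=-\lambda\sin(a-z_\alpha)+\nabla G(a)^{\top}y^*,\qquad\nabla_b\Phi_{t,w}=\nu^{-1/2}(\tilde g\cos\vartheta-\sin\vartheta).$$
In the coupled version, $y^*$ is $O(\sqrt\nu)$-Lipschitz in $x$, while the mixed second derivative of $F_{t,w}$ has norm $O(1/\sqrt\nu)$. This proves the Lipschitz claim, which is immediate in the plain version.

Suppose the gradient at $x_t$ has norm at most $\lambda/200$. The formula for $\nabla_b$ gives $\|\sin\vartheta\|\le\|g\|+\sqrt\nu\lambda$. Hence $\|y^*\|\le3\sqrt\nu\,\Gamma$, and
$$\|\nabla G^{\top}y^*\|\le C\Gamma^2\le\lambda/8.$$
The formula for $\nabla_a$ now gives $\|\sin(a-z_\alpha)\|\le1/4$. So $\chi_{z_\alpha}(a)=1$ and $g=\nu\Xi_\alpha/w$.

For scalars $|s|\le1$ and $\vartheta$, we have
$$|s-\mathrm{clip}(\tan\vartheta)|\le2|s\cos\vartheta-\sin\vartheta|.$$
Indeed, with $\tau=\tan\vartheta$, the right side is at least $2|s-\tau|/(1+|\tau|)$. This suffices for $|\tau|\le1$, and the expression does not decrease as $\tau$ moves away from $[-1,1]$. At a pole the right side equals $2$.

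Apply this inequality to the coordinates of $\mathrm{clip}(g)$, and use $\|g-\mathrm{clip}(g)\|\le\|g^2\|$. We get
$$\|g-\mathrm{clip}(\tan\vartheta)\|\le3\|g^2\|+\sqrt\nu\lambda/100.$$
Multiply by $w/\nu$. By item 1 and (6),
$$\|\Xi_\alpha-p_t\|\le\frac{6\nu}w(E^2+w)+\frac E{100}=6E\Big(\frac{\sqrt\nu L}w+\frac{\nu^{3/2}}L\Big)+\frac E{100}\le\frac E{50}.\qquad∎$$

**Lemma A.6** (Success Exposes Stored Losses). *After a successful trial of $(r,U)$, we have $U'\supseteq U\setminus\mathcal B_{t_r}$ and*
$$\frac1{|U'|}\ge\frac1{|U|}+\frac1{E^2}.$$

*Proof.* The inclusion is item 3. Put $\Delta_i=\langle p_t-\Xi_\alpha,\varphi_i\rangle$. Success and item 2 give
$$\Delta_0^2+\sum_{i\in U}\Delta_i^2\le(0.08E)^2,\qquad\Delta_i\le-\tfrac12\ \text{ for }i\in U'.$$
By items 2 and 3,
$$\rho\sum_{i\in U}\Delta_i=\Delta_0-\langle p_t-\Xi_\alpha,\omega\rangle\ge-E/10,$$
so $\sum_{i\in U}\Delta_i\ge-|U|/10$.

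If $|U'|\ge|U|/2$, then $\sum_{i\in U\setminus U'}\Delta_i\ge0.15|U|$. Cauchy–Schwarz gives $|U|-|U'|\ge|U|^2/E^2$, which implies the claim.

If $|U'|<|U|/2$, use $|U'|/4\le(0.08E)^2$ to obtain
$$\frac1{|U'|}-\frac1{|U|}\ge\frac1{2|U'|}\ge\frac1{E^2}.\qquad∎$$

### A.5 Lower Bounds: Proofs of Theorem 2 and Corollary 1

**Proposition A.7.** *Assume (6), $K_1mL^3\le\nu wk^2$ and $T\ge2w$. In either version, both expected regrets of every $(m,Q)$-learner are at least $cTL^2/w^2$.*

*Proof.* Consider a test on the event of Lemma A.4. By Lemma A.6, every set reached contains $I_r\setminus\mathcal B_{t_r}$. It therefore has at least $n-m$ elements and defines a new site. The potential $1/|U|$ starts at $1/n$, so the number of successes is at most
$$E^2\Big(\frac1{n-m}-\frac1n\Big)\le\frac{4L^2m}{\nu wk}.\tag{8}$$
Each success accounts for at most $L+1$ rounds. All rounds of the test are thus unsuccessful trials, except for at most
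$$L+\frac{8L^3m}{\nu wk}\le\frac{9k}{K_1}\le\frac q2.$$
The tests cover at least $w/2$ rounds, so the epoch contains at least $w/4$ unsuccessful trials. Each has $\|\nabla\Phi_{t,w}(x_t)\|>\lambda/200$ by Lemma A.5.

If $\nabla\Phi$ is $\ell$-Lipschitz and $z$ attains $\Psi(x)$, then $\nabla\Psi(x)=2(x-z)=\nabla\Phi(z)$. Consequently,
$$\|\nabla\Phi(x)\|\le(1+\ell/2)\|\nabla\Psi(x)\|.\tag{9}$$
After normalization, each unsuccessful trial therefore contributes at least $c\lambda^2$ to both regrets. Sum over the $\lfloor T/(2w)\rfloor$ complete epochs. ∎

*Proof of Theorem 2.* We first recover the known bound $cT/w^2$. Let $f_t(x)=\cos(x-\phi_t)$ with independent uniform phases $\phi_t$. Given the past, $\nabla\Phi_{t,w}(x_t)$ has variance $1/(2w^2)$. Together with (9), this gives $cT/w^2$ for both regrets in an oblivious environment.

Now use the plain version with
$$L=\big\lfloor K_1^{-1}\big(wk^2/(m+1)\big)^{1/3}\big\rfloor.$$
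If $L<K_1$, then $\mathsf r(m,w)=O(1/w^2)$ and the previous bound suffices. Otherwise, $w\le k(m+1)$ gives $L\le k/K_1$, and Proposition A.7 applies. Its bound has order $T\,\mathsf r(m,w)$. ∎

*Proof of Corollary 1.* Use the plain version, but open only one site per test. Lemmas A.4–A.6 remain valid. In each part we choose $L\le k/K_1$ so that no trial succeeds on the event of Lemma A.4, which gives regret $cTL^2/w^2$. If this $L$ is below $K_1$, the bound $cT/w^2$ suffices.

For part 1, open $(r,I_r)$, so that the environment is oblivious. Take $L=\lfloor K_1^{-1}\sqrt{wk/(m+1)}\rfloor$. The right side of (8) is then below $1$.

For part 2, the environment simulates the deterministic learner to find $\mathcal B_{t_r}$, and opens $(r,I_r\setminus\mathcal B_{t_r})$. A success would give $U'=U$, contradicting Lemma A.6. So we may take $L=\lfloor k/K_1\rfloor$. The matching upper bound is the first learner in the proof of Theorem 1. ∎

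## B Missing Proof of Section 5

*Proof of Theorem 3.* Put $\bar\kappa=\min\{\kappa,(m+1)^{2/5}\}$. The claimed regret per round is $(\bar\kappa/(m+1))^{2/3}$.

*Upper bound.* Since $\Phi_{t,w}$ is $1$-Lipschitz, every learner has regret $O(T)$. We may therefore assume that $m$ exceeds a large constant. With $h=\lceil6w/m\rceil$ and $S'=0$, the buffer constraint holds, $S$ has order $m$, and $\sigma\ge1/2$, so $\theta\le2$. Set $\kappa'=(S/(2K_0^3))^{2/5}\ge2$.

If $\kappa\le\kappa'$, Proposition A.3 and Lemma A.2 give regret $O((\kappa/m)^{2/3})$ per round.

Otherwise use $f_t'=\frac12(f_t-\|y\|^2/\kappa')$. These losses satisfy Assumptions 1–3 with condition number $\kappa'$. For $t\le0$ their gradients vanish at the origin, as the initialization requires. Their window average $F'$ and its value function $\Phi'$ satisfy
$$\nabla_xF=2\nabla_xF',\qquad\Phi(x)-F(u)\le2\big(\Phi'(x)-F'(u)\big)+1/\kappa'.$$
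Proposition A.3 and Lemma A.2 now bound the original envelope regret per round by
$$O\big((\kappa'/S)^{2/3}+1/\kappa'\big)=O(m^{-2/5}).$$

*Lower bound.* If $\bar\kappa\le C_0$, or if $w$ is bounded by a constant, Theorem 2 suffices. Otherwise use the coupled version with $\nu=\bar\kappa/C_0$. Its normalized losses are $1/\bar\kappa$-strongly concave, and hence $\mu$-strongly concave. Take
$$L=\Big\lfloor\frac w{2K_1}\Big(\frac\nu{m+1}\Big)^{1/3}\Big\rfloor.$$
Since $\nu^{5/2}\le m+1$ and $k\ge w/2$, we have $L\le k/(K_1\sqrt\nu)$ and $K_1mL^3\le\nu wk^2$. Furthermore,
$$w\Big(\frac\nu{m+1}\Big)^{1/3}\nu^{-3/2}\ge w(m+1)^{-4/5}\ge w^{1/5},$$
so $L\ge K_1\nu^{3/2}$ once $w$ exceeds an absolute constant. Proposition A.7 gives expected envelope regret at least $cT(\bar\kappa/(m+1))^{2/3}$. ∎
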